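# An Extreme Point Theorem for Bounded Linear Programs with Any Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible region of a bounded linear two-level program is a union of faces of its constraint polytope. With three or more levels this fails. This paper treats bounded problems with any number $r$ of levels, with ties resolved optimistically. Every extreme point of the feasible region is shown to be the projection of an extreme point of a polytope assembled from copies of the constraints. If level $k$ controls $n_k$ variables, that polytope has at most $E_r$ variables, where
$$E_1=0,\qquad E_2=n_1+n_2,\qquad E_k=E_{k-1}+n_k(E_{k-1}+E_{k-2}+1).$$
When $n_1+n_2\ge3$ and level two may have constraints of its own, $E_r$ is the least possible number. In that case, for fixed dimensions and integer data bounded by $\Delta$, the largest denominator of an optimal value has order exactly $\Delta^{E_r}$.

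## 1 Introduction

A national agency that allocates water must anticipate the response of a basin authority, which must in turn anticipate the response of its users. Even when all constraints and objectives are linear, the outcomes available to the agency form a nonconvex set. For two levels, Bialas and Karwan [4] proved that this set is a union of faces of the constraint polytope. An optimal plan can therefore be found among the extreme points of that polytope.

In a deeper hierarchy, a plan may be limited by constraints that are binding at a different plan. This can happen in two ways:

1. **Ties:** An intermediate planner is indifferent between two distant responses, and a small change of policy makes him switch.
2. **Threats:** A much better response is just becoming available to an intermediate planner. Its availability may itself depend on ties and threats further down.

An extreme point theorem for such a hierarchy must account for plans that are never carried out. This paper will show that a bounded number of variables suffices to describe them, however many constraints there are. The result holds for every bounded problem, requires no uniqueness of responses, and reduces to the theorem of [4] for two levels. The bound will also be shown to be exact when the two lowest levels control at least three variables and level two may have its own constraints.

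## 2 Previous work

Theorem 5.1 of Bialas and Karwan [4] concerns two levels and a single bounded constraint set. It states that if a feasible solution is a convex combination, with positive weights, of points of the constraint set, then those points are feasible. Two corollaries place the extreme points of the feasible region, and an optimal solution, at extreme points of the constraint set. Calvete, *et al.* [5] obtained the last property for two quasiconcave objectives and upper level constraints, assuming unique responses. For a convex quadratic lower level they used an extreme point of an enlarged polyhedron. An enlargement of a different kind is used here.

Extreme point properties for three or more levels were studied by Bard [1], Wen and Bialas [13] and Benson [3]. Such properties do not survive unrestricted ties. Ruan, *et al.* [8] showed, for a model admitting multiple responses, that the feasible set need be neither connected nor composed of faces.

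The closest general result is that of Sugishita and Carvalho [10]. For a fixed number of levels, they express the feasible region as a union of sets defined by weak and strict inequalities of polynomial encoding size. This extends a two-level result of Basu, *et al.* [2], and implies that a finite optimal value has polynomial size (see [11, Theorem 4.1]). Related bounds arise from the elimination of quantifiers in linear real arithmetic (see Ferrante and Rackoff [6], Sontag [9], Weispfenning [12]). To the author's knowledge, these works give neither an extreme point description nor the exact exponent found below.

Several devices are borrowed. Copies of a decision vector that share their earlier coordinates are familiar from the scenario trees of stochastic programming. The lower bound starts from the fact that two levels can represent a union of polyhedra [2]. The removal of upper level constraints in Section 6.2 is a variant of the penalty approach of Henke, *et al.* [7].

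## 3 General definition

### 3.1 The multilevel problem

Let $r\ge2$. Write $x\in\mathbb R^n$ as $(x^1,\dots,x^r)$, where $x^k\in\mathbb R^{n_k}$ and $n_k\ge1$, and put $x^{>k}=(x^{k+1},\dots,x^r)$. As in [4], level one is the lowest. Level $k$ has a linear objective $c^kx$ and a polyhedron $C^k\subseteq\mathbb R^n$ given by finitely many inequalities. **Throughout, $C^1$ is bounded.** Put $D^k=C^1\cap\dots\cap C^k$.

The feasible regions are $S^1=C^1$ and
$$S^{k+1}=\{x\in S^k\cap C^{k+1}:\ c^kx\ge c^ky\ \text{ for all }y\in S^k\text{ with }y^{>k}=x^{>k}\}.$$
The problem is to maximize $c^rx$ over $S^r$, and its **optimal value** is the supremum. Every optimal response is retained, which is the optimistic convention.

When $C^2=\dots=C^r=\mathbb R^n$, the problem has a **single region**. This is the model of [4].

An **extreme point** of a set is a point of the set that is not the midpoint of a nondegenerate segment contained in it. This includes every extreme point of its convex hull.

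### 3.2 Tree polytopes

Let $2\le k\le r$. A **tree polytope of level $k$** is the set of tuples $(y_1,\dots,y_p)$ of points of $\mathbb R^n$, called copies, that satisfy a system of the following form:

1. Each copy is required to lie in a specified one of $D^2,\dots,D^k$.
2. Each copy $y_i$ with $i\ge2$ is **linked** to one earlier copy $y_j$ at a level $l_i$, where $2\le l_i<k$. This means that $y_i^{>l_i}=y_j^{>l_i}$.
3. A link may also carry the **tie** $c^{l_i}y_i=c^{l_i}y_j$.

The copy $y_1$ is the **root** of the tuple. The **size** of the tree polytope is
$$(n_1+\dots+n_k)+\sum_{i=2}^p(n_1+\dots+n_{l_i}).$$
Once linked variables are identified, a tree polytope of level $r$ and size $e$ is a polytope in $\mathbb R^e$. The only tree polytope of level two is $D^2$.

## 4 Two examples

Both examples have three levels, and level $k$ controls one variable $x_k$. Level one minimizes $x_1$ and level two maximizes $x_1$.

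### 4.1 A tie

Consider the single region
$$|x_2|\le x_1\le2,\qquad x_3-1\le x_2\le x_3,\qquad 0\le x_3\le1.$$
Level one sets $x_1=|x_2|$, so level two obtains $x_1=\max\{x_3,1-x_3\}$. If level three minimizes $x_1$, the optimal solutions are $(\frac12,\frac12,\frac12)$ and $(\frac12,-\frac12,\frac12)$.

Each is the midpoint of an edge of $C^1$. However, the pair is an extreme point of the tree polytope of size five in which two copies share $x_3$ and are tied in $x_1$.

### 4.2 A threat

Let
$$C^1=\{|x_2|\le x_1\le3,\ -1\le x_2\le2,\ 0\le x_3\le1\},\qquad C^2=\{2x_1-x_2\ge2x_3+1\}.$$
The response $(x_1,x_2)$ is $(2,2)$ for $x_3\le\frac12$ and $(1,-1)$ for $x_3>\frac12$. Thus $S^3$ is not closed. If level three minimizes $x_1+x_3$, its optimal value is approached at $(1,-1,\frac12)\notin S^3$.

This point is not extreme in $D^2$. Together with $(2,2,\frac12)$, it forms an extreme point of the tree polytope in which two copies of $D^2$ share $x_3$ and have no tie.

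## 5 Properties of the linear multilevel problem

Define
$$E_1=0,\qquad E_2=n_1+n_2,\qquad E_k=E_{k-1}+n_k(E_{k-1}+E_{k-2}+1)\quad(3\le k\le r).\tag{1}$$
The results of this section and the next are proved in Appendix A.

### 5.1 Characterization of $S^r$

A **shadow** is the set of roots of the points of a face of a tree polytope of level $r$ and size at most $E_r$. A given problem has finitely many shadows, and each is a polytope in $\mathbb R^n$.

A set $S$ is **invariant at $x$ along $d$** if, for some $\epsilon>0$,
$$x'\in S\iff x'+td\in S\qquad\text{whenever }\|x'-x\|<\epsilon\text{ and }|t|<\epsilon.$$

**Theorem 5.1** *Suppose $C^1$ is bounded.*

*(i) Every $x\in\operatorname{cl}S^r$ lies in a shadow $F$ such that $S^r$ is invariant at $x$ along every direction parallel to $F$.*

*(ii) Let $w_1,\dots,w_q\in\mathbb R^n$ and $K=\{\sum_t\lambda_tw_t:\lambda_t>0,\ \sum_t\lambda_t=1\}$. Suppose that every shadow meeting $K$ contains $K$. If one point of $K$ lies in $S^r$, then $K\subseteq S^r$ and every $w_t$ lies in $\operatorname{cl}S^r$.*

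For two levels and a single region, the shadows are the faces of $S^1$. The hypothesis on shadows in (ii) then holds for any points of $S^1$, and $S^2$ is closed. Hence (ii) becomes Theorem 5.1 of [4]. For more levels, Section 4.2 shows why a closure appears.

### 5.2 Extreme points and optimal solutions

The two corollaries in [4] extend as follows.

**Corollary 5.1** *Every extreme point of $S^r$ or of $\operatorname{cl}S^r$ is the root of an extreme point of a tree polytope of level $r$ and size at most $E_r$.*

**Corollary 5.2** *If $S^r\neq\emptyset$, the optimal value equals $c^rx$ for such a root $x\in\operatorname{cl}S^r$. If the set of optimal solutions is nonempty and closed, $x$ can be chosen to be an optimal solution.*

A tree polytope uses only the original coefficients, so these results also bound the size of solutions.

**Corollary 5.3** *Suppose all data are integers of absolute value at most $\Delta$, where $\Delta\ge1$. Then the coordinates of each such root have a common denominator at most $(\Delta\sqrt{2n})^{E_r}$. If $S^r\ne\emptyset$, the same bound holds for the denominator of the optimal value.*

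## 6 Sharpness of the characterization

### 6.1 Problems with constraints at level two

**Theorem 6.1** *Fix $r\ge2$ and $n_1,\dots,n_r$ with $n_1+n_2\ge3$. There is $\gamma>0$ such that, for every sufficiently large $\Delta$, some problem with these dimensions has the following properties:*

*(i) $C^1$ is bounded, $C^k=\mathbb R^n$ for $k\ge3$, and the data are integers of absolute value at most $\Delta$.*

*(ii) There is a unique optimal solution, and the optimal value in lowest terms has denominator at least $\gamma\Delta^{E_r}$.*

This excludes smaller polyhedra of any design, provided their coefficients are comparable with the data.

**Corollary 6.1** *Fix $\Gamma\ge1$. For sufficiently large $\Delta$, the optimal solution in Theorem 6.1 is not a coordinate projection of an extreme point of any polyhedron with fewer than $E_r$ variables and integer data bounded by $\Gamma\Delta$.*

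In particular, when $n_1+n_2\ge3$, the number $E_r$ cannot be lowered in Theorem 5.1(i) or in Corollaries 5.1–5.3.

### 6.2 Problems with a single region

The same lower bound holds in the model of [4] at the cost of one level and three variables.

**Corollary 6.2** *If $n_1+n_2\ge3$, the conclusion of Theorem 6.1, with the same exponent $E_r$, holds for single region problems with $r+1$ levels and dimensions $(n_1+2,1,n_2,\dots,n_r)$.*

When $n_k=1$ for $k\ge3$, the numbers $E_k+\frac12$ satisfy the Pell recurrence $a_k=2a_{k-1}+a_{k-2}$. For dimensions $(2,1,\dots,1)$, the exact exponents for $r=2,3,4,5,6$ are $3,7,18,44,107$. For single region problems with dimensions $(4,1,\dots,1)$, Corollaries 5.3 and 6.2 show that the worst exponent has order $(1+\sqrt2)^r$.

## 7 Conclusions

The extreme point property of two-level programs extends to every bounded linear hierarchy, once the chosen plan is accompanied by the ties and threats that limit it. Recurrence (1) bounds the number of variables needed. The bound is exact when $n_1+n_2\ge3$ and level two may have its own constraints.

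The exact number is not determined here for $n_1=n_2=1$, or for single region problems of prescribed dimensions. The upper bound applies to both.

## A Proofs of major results

### A.1 Invariant directions

Let $Z^k$ be the space of linear forms on $\mathbb R^n$ that depend only on $x^{>k}$. Thus $Z^r=\{0\}$ and $\dim Z^k/Z^{k+1}=n_{k+1}$.

For $2\le k<r$ and $y\in S^k$, let
$$\delta^k(y)=\sup\{c^ky'-c^ky:\ y'\in S^k,\ y'^{>k}=y^{>k}\}.$$
Let $G^k$ be the set of limits of sequences $y_j\in S^k$ with $\delta^k(y_j)\to0$. Then $\operatorname{cl}S^{k+1}\subseteq G^k\subseteq\operatorname{cl}S^k$.

A space of forms $\Lambda^k(x)$ is now defined for each $x\in\operatorname{cl}S^k$. The space $\Lambda^2(x)$ is spanned by the rows of $C^1$ and $C^2$ that are tight at $x$. For $2\le k<r$ and $x\in\operatorname{cl}S^{k+1}$, use the following notation:

- $Y=\{y\in G^k:y^{>k}=x^{>k}\}$, a set containing $x$.
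- $R$ is the span of the rows of $C^{k+1}$ that are tight at $x$.
- For $y\in Y$, $Z(y)=Z^k+\mathbb Rc^k$ if $c^ky=c^kx$, and $Z(y)=Z^k$ otherwise.

Then put
$$\Lambda^{k+1}(x)=\Lambda^k(x)+R+\sum_{y\in Y}\big(\Lambda^k(y)\cap Z(y)\big).\tag{2}$$

**Lemma A.1** *If $x\in\operatorname{cl}S^k$ and every form in $\Lambda^k(x)$ vanishes at $d$, then $S^k$ is invariant at $x$ along $d$.*

**Proof:** (By induction) Let $k=2$. For $x'$ near $x$ and small $t$, the points $x'$ and $x'+td$ satisfy strictly the constraints of $C^1$ and $C^2$ that are slack at $x$. They give equal values to the remaining rows. Hence both or neither lie in $D^2$, and they have the same tight rows. Optimality of a feasible point for the linear program of level one depends only on its tight rows. This settles $k=2$.

Assume the result for $k$. Let $x\in\operatorname{cl}S^{k+1}$, and let $\Lambda^{k+1}(x)$ vanish at $d$. For each $y\in Y$,
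$$d\in\big(\Lambda^k(y)\cap Z(y)\big)^\perp=\Lambda^k(y)^\perp+Z(y)^\perp.$$
So there is a direction $d_y$ along which $S^k$ is invariant at $y$, with $d_y^{>k}=d^{>k}$. Moreover, $c^kd_y=c^kd$ if $c^ky=c^kx$.

Suppose $S^{k+1}$ is not invariant at $x$ along $d$. Exchanging the two points if necessary, there are $x_j\to x$ and $t_j\to0$ with $x_j\in S^{k+1}$ and $x_j+t_jd\notin S^{k+1}$. Since $\Lambda^k(x)+R$ vanishes at $d$, the point $x_j+t_jd$ lies in $S^k\cap C^{k+1}$ for large $j$. It is therefore not optimal for level $k$. Choose $y_j\in S^k$ with
$$y_j^{>k}=(x_j+t_jd)^{>k},\qquad c^ky_j>c^k(x_j+t_jd),\qquad \delta^k(y_j)<1/j.$$
By boundedness, a subsequence converges to some $y\in Y$ with $c^ky\ge c^kx$.

For large $j$ in that subsequence, $y_j-t_jd_y$ lies in $S^k$ and agrees with $x_j$ above level $k$. It also satisfies $c^k(y_j-t_jd_y)>c^kx_j$. This follows by convergence if $c^ky>c^kx$, and from $c^kd_y=c^kd$ otherwise. This contradicts $x_j\in S^{k+1}$. ■

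A consequence is that
$$c^k\in\Lambda^k(y)+Z^k\qquad\text{for every }y\in G^k.\tag{3}$$
To see this, let $\Lambda^k(y)+Z^k$ vanish at $d$, and take $y_j\to y$ in $S^k$ with $\delta^k(y_j)\to0$. Then $d^{>k}=0$. By Lemma A.1, $y_j\pm td\in S^k$ for a fixed $t>0$ and all large $j$. Hence $t|c^kd|\le\delta^k(y_j)$, so $c^kd=0$.

### A.2 Certificates

A **certificate of level $k$** is a tree polytope $Q$ of level $k$ together with a point $X\in Q$. Its size is that of $Q$, and its root is that of $X$. A **motion** is a tuple $d=(d_1,\dots,d_p)$ with $X\pm\epsilon d\in Q$ for some $\epsilon>0$. The motions are the directions parallel to the smallest face of $Q$ containing $X$. A form is **certified** if it vanishes at $d_1$ for every motion.

Suppose several certificates of level $k$ have roots that agree above level $k$. To **graft** the others onto the first, link their roots to its root at level $k$. A tie may be added wherever the two roots have the same value of $c^k$. The result is a certificate of level $k+1$, whose size is $n_{k+1}$ plus the sum of the sizes.

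A motion of the whole restricts to a motion of each part. The new certificate therefore certifies:

- every form certified by the first part;
- every form in $Z^k$ certified by a grafted part;
- every form in $Z^k+\mathbb Rc^k$ certified by a part grafted with a tie.

If the root lies in $D^{k+1}$, this constraint may be imposed on the first copy. The rows of $C^{k+1}$ tight at the root are then certified as well.

**Lemma A.2** *Let $2\le k\le r$ and $x\in\operatorname{cl}S^k$.*

*(a) Some certificate of level $k$, with root $x$ and size at most $E_k$, certifies a subspace $B\subseteq\Lambda^k(x)$ such that $\Lambda^k(x)\subseteq B+Z^k$.*

*(b) The space $\Lambda^k(x)\cap Z^k$ is spanned by forms that each have a certificate of level $k$ and size at most $E_k+E_{k-1}$, whose root agrees with $x$ above level $k$.*

**Proof:** (By induction) For $k=2$, the pair $(D^2,x)$ certifies $\Lambda^2(x)$ and has size $E_2$.

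Assume both statements for $k$, and let $x\in\operatorname{cl}S^{k+1}$. For $y\in Y$, let $B_y$ be the subspace given by (a). Call the forms given by (b), for all $y\in Y$, **walls**. They lie in $Z^k$.

For each $y\in Y$ with $c^ky=c^kx$, statements (3) and (a) supply a **tie form** $\tau_y\in B_y\cap(c^k+Z^k)$. For such $y$,
$$\Lambda^k(y)\cap Z(y)=\big(\Lambda^k(y)\cap Z^k\big)+\mathbb R\tau_y.$$
Also $\Lambda^k(x)=B_x+(\Lambda^k(x)\cap Z^k)$ and $x\in Y$. By (2), the space $\Lambda^{k+1}(x)$ is thus spanned by $B'=B_x+R$, the walls and the tie forms. Every tie form lies in $\tau_x+Z^k\subseteq B'+Z^k$.

Choose a maximal set of walls that are linearly independent modulo $Z^{k+1}$. Let $a\le n_{k+1}$ be their number and $W$ their span. Next choose a maximal set of tie forms that are linearly independent modulo $B'+W+Z^{k+1}$. There are at most
$$\dim Z^k/(W+Z^{k+1})=n_{k+1}-a$$
of these. Let $B$ be spanned by $B'$, $W$ and the chosen tie forms. Then $B\subseteq\Lambda^{k+1}(x)\subseteq B+Z^{k+1}$.

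Onto the certificate of $B_x$, graft the certificates of the chosen walls. Graft also, with ties, the certificates of $B_y$ for the chosen $\tau_y$. Impose $D^{k+1}$ on the first copy. The result certifies $B$ and has size at most
$$n_{k+1}+E_k+n_{k+1}(E_k+E_{k-1})=E_{k+1}.$$
This proves (a).

By maximality, each wall $\omega$ has a remainder $\omega'\in(\omega+W)\cap Z^{k+1}$. Likewise each tie form $\tau_y$ has a remainder $\tau_y'\in(\tau_y+B)\cap Z^{k+1}$. The space $\Lambda^{k+1}(x)$ is spanned by $B$ and these remainders. Its intersection with $Z^{k+1}$ is therefore spanned by $B\cap Z^{k+1}$ and the remainders. These are certified as follows:

- Forms in $B\cap Z^{k+1}$ have the certificate just built.
- For $\tau_y'$, include the certificate of $B_y$, with a tie, as one more part of that graft. The size is at most $E_{k+1}+E_k$.
- For $\omega'$, graft the certificates of the $a$ chosen walls onto that of $\omega$. The size is at most $n_{k+1}+(n_{k+1}+1)(E_k+E_{k-1})=E_{k+1}+E_{k-1}$.

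Since $E_{k-1}\le E_k$, this proves (b). ■

### A.3 The results of Section 5

**Proof of Theorem 5.1:** (i) Apply Lemma A.2(a) with $k=r$. Since $Z^r=\{0\}$, the resulting pair $(Q,X)$ certifies all of $\Lambda^r(x)$. Let $F$ be the shadow of the smallest face of $Q$ containing $X$. Then $x\in F$, and $\Lambda^r(x)$ vanishes on the directions parallel to $F$. Lemma A.1 gives the result.

(ii) Let $x'\in K\cap S^r$ and $x''\in K$, and let $x$ lie on the segment joining them. If $x\notin\operatorname{cl}S^r$, a neighborhood of $x$ misses $S^r$. Otherwise the shadow given by (i) contains $K$, so $S^r$ is invariant at $x$ along $x''-x'$. Membership in $S^r$ is thus locally constant on the segment, and $x''\in S^r$. Finally, each $w_t$ lies in $\operatorname{cl}K$. ■

**Proof of Corollary 5.1:** Let $x$ be the extreme point, and take $F$ from Theorem 5.1(i). If a direction $d\ne0$ were parallel to $F$, then $x+td$ would lie in $S^r$, or respectively in $\operatorname{cl}S^r$, for all small $|t|$. Hence $F=\{x\}$. Any extreme point of the face defining $F$ is an extreme point of the tree polytope, and has root $x$. ■

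**Proof of Corollary 5.2:** The maximizers of $c^r$ on $\operatorname{cl}S^r$ form a nonempty compact set. An extreme point of their convex hull is itself a maximizer, and is an extreme point of $\operatorname{cl}S^r$. Corollary 5.1 applies. The same argument works in $S^r$ when the set of optimal solutions is nonempty and closed. ■

**Proof of Corollary 5.3:** After linked variables are identified, an extreme point solves a nonsingular integer system of order at most $E_r$. Each row is a constraint or a tie, and has Euclidean norm at most $\Delta\sqrt{2n}$. Apply Cramer's rule and Hadamard's inequality. The claim for the optimal value follows from Corollary 5.2. ■

### A.4 Construction of the extremal problems

The proof of Theorem 6.1 has three parts. This section builds a family of problems and a square linear system of order $E_r$. Section A.5 shows that the system yields the optimal solution. Section A.6 shows that its determinant does not cancel from the optimal value.

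**Variables and objectives.** Put $m=n_1+n_2\ge3$. Let $x_0$ be one variable of level one. List the other variables of levels one and two as $u^2\in\mathbb R^{m-1}$, with $u^2_1$ belonging to level two. For $k\ge3$ put $u^k=x^k$. Let $\nu_k$ be the dimension of $u^k$.

Define $\pi_2=u^2_1$ and $\pi_k=\sum_ju^k_j$ for $k\ge3$. Before perturbation, the objectives are
$$c^1x=-x_0,\qquad c^2x=\sum_ju_j^2,\qquad c^kx=\pi_k-\pi_{k-1}\quad(k\ge3).$$
Superscripts on $u$, and on $h$ below, denote levels.

**The tree.** Each node has a level $k\ge2$ and is a **plan**, a **closed threat** or an **open threat**. It carries a label $\varphi$, which is a linear form in vectors $h^{k+1},\dots,h^r$, where $h^l\in\mathbb R^{\nu_l}$. Its **list** consists of the forms
$$f_1=h_1^k-\varphi,\qquad f_j=h_j^k\quad(2\le j\le\nu_k),$$
together with $f_{\nu_k+1}=-\sum_jh^k_j$ if the node is a threat.

The top node is a plan of level $r$ with label $0$. Nodes of level two are leaves. A node of level $k\ge3$ has children of level $k-1$. Its **main child** is a plan with label $0$. For each $f_j$ in its list it has one further child, with label $f_j$. That child is:

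- a plan, if $j=\nu_k+1$;
- a closed threat, if $j=1$ and the parent is an open threat;
- in all other cases, an open threat if $k\ge4$ and a plan if $k=3$.

No leaf is an open threat, and all labels and lists have coefficients in $\{0,\pm1\}$.

Following main children from a node $v$ leads to its **main leaf**. Number the leaves $1,2,\dots$ in depth-first order, visiting main children first. Put $\theta_v=1$ if $v$ is a threat and $\theta_v=0$ if it is a plan.

**Boxes.** Leaf $i$ has a center $\xi_i$ in $u$-space. Its level two block is $(2i,\theta_i-2i,0,\dots,0)$. For $k\ge3$ its level $k$ block is $(2j+\theta_v,0,\dots,0)$, where $v$ is its ancestor of level $k$ and $j$ is the main leaf of $v$.

At leaf $i$, interpret $h$ as $u-\xi_i$. The **box** of the leaf is given by $|h^k_j|\le(10n)^{-k}$ for all $k$ and $j$. For leaves below a common node of level $k$, the vectors $h^k,\dots,h^r$ have a common meaning. The following facts are immediate:

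(F1) If $v$ has level $k$, then $c^k$ equals $\theta_v$ at the center of its main leaf.

(F2) If $v$ has level $k\ge3$, then $c^k\le-1$ at the center of every leaf at or below a non-main child of $v$.

(F3) If points of two boxes have the same $x^k$, where $k\ge3$, then the two leaves have the same ancestor of level $k$.

**Rows and perturbation.** The **rows** of leaf $i$ are the members of its list, regarded as affine functions of $x$, together with
$$g_i(x)=4i\,u^2_1-4i^2-x_0.$$
Add to each row $s$ times a rational affine function. For $g_i$, this function may involve only $x_0$, $u^2_1$ and a constant. Add to each of $c^2,\dots,c^r$ the product of $s$ and a rational linear function. These functions are fixed but arbitrary until Section A.6, and the same symbols denote the perturbed data.

Let $K_i$ be the set of $x$ for which $u$ lies in the box of leaf $i$, $g_i(x)=0$, and the other rows of leaf $i$ are nonpositive. For small $s$ and $k\ge2$, the values of $c^k$ on $K_i$ differ by less than $\frac14$ from the unperturbed value at $\xi_i$.

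**Constraints.** Bound $u$ by a fixed integer cube containing all the boxes. Bound $|x_0|$ by a fixed integer exceeding every $|4i\,u_1^2-4i^2|+1$ on that cube. Let $C^1$ consist of these bounds and all the inequalities $g_i\le0$.

Let $C^2$ consist of the inequalities $g_i+\eta f\le0$, for each leaf $i$ and each box inequality or list row $f\le0$ of that leaf. Here $\eta>0$ is a fixed rational such that $\eta|f|\le1$ within the bounds, for $|s|\le1$. There are no other constraints.

For small $s$,
$$S^2=\bigcup_iK_i.\tag{4}$$
Indeed, $g_i\le0$ bounds $x_0$ from below by a function of $u_1^2$, which level one does not control. A point of $C^1$ is therefore optimal for level one exactly when some $g_i$ vanishes. If it also lies in $C^2$, it lies in $K_i$.

Conversely, at $s=0$ one has $g_j-g_i=(u^2_1-2i)^2-(u^2_1-2j)^2\le-3$ on box $i$, for $j\ne i$. So $g_j\le-2$ on $K_i$ for small $s$. Hence $K_i\subseteq C^1\cap C^2$, and (4) follows.

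**The linear system.** For a node $v$ of level $k$, the system $\Sigma_v$ has one copy $y_i$ for each leaf $i$ at or below $v$. Copies below a common node of level $l\ge3$ share $x^l,\dots,x^r$. The equations are:

- every row of leaf $i$ vanishes at $y_i$;
- for every node of level $l\ge3$ at or below $v$, and each of its non-main children that is a plan, the copies at their two main leaves are tied in $c^{l-1}$.

Count only the unknowns of level at most $k$. By (1) and induction, there are $E_k$ of them if $v$ is a plan, and $E_k+E_{k-1}$ if $v$ is a threat. Both numbers equal $m$ at a leaf.

The number of equations equals the number of unknowns for a plan, and exceeds it by one for a threat. This is clear at a leaf. Higher up, each non-main child contributes one excess equation, either as a threat or through its tie, while $v$ contributes $n_k$ unknowns. Thus the system $\Sigma$ of the top node is square, of order $E_r$.

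### A.5 The optimal solution

Let $v$ have level $k$, label $\varphi$ and main leaf $i$. Write $h=h^k$ and $z=(h^{k+1},\dots,h^r)$. Call these **admissible** when they satisfy the box bounds. A point is **below $v$** if it lies in $K_j$ for a leaf $j$ at or below $v$.

**Lemma A.3** *For small $s$ there are an affine map $\psi(h,z)\in\mathbb R^n$, whose value has the displacements $h$ and $z$, and an affine function $\tilde f_j(h,z)$ for each member of the list of $v$. Their coefficients are continuous in $s$. At $s=0$, $\tilde f_j=f_j$ and $\psi$ has $h^l=0$ for $2\le l<k$. Furthermore:*

*(a) $S^k\cap K_i$ is the set of points $\psi(h,z)$ with $(h,z)$ admissible and all $\tilde f_j\le0$. The first inequality is strict if $v$ is an open threat.*

*(b) Every solution of $\Sigma_v$ has $y_i=\psi(h,z)$ and all $\tilde f_j(h,z)=0$.*

*(c) Every point of $S^k$ below $v$ and outside $K_i$ has $c^kx<-\frac12$.*

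**Proof:** (By induction) At a leaf, define $\psi$ by solving $g_i=0$ for $x_0$, and substitute into the other rows. The claims follow from (4).

Suppose the lemma holds at $v$. Two consequences will be drawn first. Put $\nu=\nu_k$. For small $s$, the functions $\tilde f_1,\dots,\tilde f_\nu$ can replace $h$ as coordinates. Let $h(z)$ be their common zero. At $s=0$ it is $(\varphi(z),0,\dots,0)$. For small $s$ it therefore satisfies the box bounds strictly, for all admissible $z$.

If $v$ is a plan, write
$$c^k\psi=\sum_{j\le\nu}\alpha_j\tilde f_j+\tilde\varphi(z).$$
If $v$ is a threat, write instead
$$-\tilde f_{\nu+1}=\sum_{j\le\nu}\alpha_j\tilde f_j+\tilde\varphi(z).$$
At $s=0$ the left side is $\sum_jh_j$ in both cases, using (F1) for a plan. So $\alpha_j=1$ and $\tilde\varphi=\varphi$ at $s=0$, and $\alpha_j>0$ for small $s$. This gives the following statements.

**(P)** Let $v$ be a plan. For admissible $z$, the unique maximizer of $c^k$ among points of $S^k$ below $v$ with that $z$ is $\psi(h(z),z)$. Its value is $\tilde\varphi(z)\in(-\frac14,\frac14)$. Every solution of $\Sigma_v$, admissible or not, has $y_i=\psi(h(z),z)$ and $c^ky_i=\tilde\varphi(z)$.

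**(T)** Let $v$ be a threat. For admissible $z$, the set $S^k\cap K_i$ has a point with that $z$ exactly when $\tilde\varphi(z)\ge0$ if $v$ is closed, or $\tilde\varphi(z)>0$ if $v$ is open. Such a point has $c^kx>\frac34$. Every solution of $\Sigma_v$ has $\tilde\varphi(z)=0$.

In (T), necessity follows from $\tilde\varphi=-\tilde f_{\nu+1}-\sum_{j\le\nu}\alpha_j\tilde f_j$. For sufficiency take $h=h(z)$, and in the open case decrease the coordinate $\tilde f_1$ slightly.

Now let $w$ have level $k+1$, and assume the lemma for its children. The pair $(h,z)$ of $w$ is the vector $z$ of each child. Let $v$ be the main child, and take the maximizer in (P) for $v$ as the map $\psi$ of $w$. For the child with label $f_j$, put $\tilde f_j=\tilde\varphi$ if that child is a threat, and $\tilde f_j=\tilde\varphi-\tilde\varphi_v$ if it is a plan. Since $v$ has label $0$, these definitions have the required values at $s=0$.

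By (4) and (F3), a point of $S^k\cap K_i$ competes at level $k$ only with points below $w$. It is best among the points below $v$ exactly when it is given by $\psi$. Its value then lies in $(-\frac14,\frac14)$. By (P), (T) and (c), it is not beaten below another child exactly when $\tilde f_j\le0$, or $\tilde f_j<0$ if that child is a closed threat. The latter case occurs precisely when $j=1$ and $w$ is an open threat. This proves (a).

Statement (b) follows from the last sentences of (P) and (T), together with the ties of $\Sigma_w$. For (c), a point of $S^{k+1}$ below $v$ lies in $K_i$ by (P). Points below the other children are covered by (F2). ■

Apply (P) to the top node. For small $s$ the problem has a unique optimal solution, and it equals $y_1$ in any solution of $\Sigma$.

At $s=0$, applying (b) from the top downward forces all displacements to vanish, and each $g_i=0$ then determines $x_0$. This assignment solves $\Sigma$, by (F1). Hence $\Sigma$ is nonsingular at $s=0$, and so for all small $s$.

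### A.6 The denominator

Write $\Sigma$ as $MX=\beta$, and write $c^ry_1=\lambda X$. The entries of $M$ and $\lambda$ are linear functions of a vector $a$ that lists the coefficients of $c^2,\dots,c^r$ and of the linear parts of all rows. Each $g_i$ contributes only two coefficients, those of $x_0$ and $u_1^2$. Call these two variables the **pivots** of a copy. They are shared with no other copy.

Let $a$ range over complex vectors. Call $a$ **bad** if some $c^k$ with $k\ge2$ has both pivot coefficients zero, or if $MX=0$ and $\lambda X=0$ for some $X\neq0$.

The ties form a forest on the leaves, since each leaf has at most one tie to a leaf with a smaller number.

**Lemma A.4** *The bad vectors form an algebraic set of codimension at least two.*

**Proof:** Both conditions are algebraic, and the first has codimension two. Fix objectives that do not satisfy the first. By the theorem on dimensions of fibers, it suffices to show that the bad row coefficients have codimension at least two.

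Classify the nonzero $X$ that satisfy the ties and $\lambda X=0$ by two sets. The set $J\ne\emptyset$ consists of the leaves with $y_i\neq0$. The set $J_0\subseteq J$ consists of those at which both pivots vanish. There are finitely many classes; fix one.

Call a node of level $k\ge3$ **full** if all its leaves are in $J$. Its $n_k$ unknowns vanish unless it is full. Let $U$ be the total number of unknowns belonging to full nodes.

Root each component of the forest at a leaf outside $J$ if possible, and failing that at leaf $1$ if possible. Call the remaining components **free**, and root each at its least leaf. Let $\kappa$ be their number.

Take a leaf of $J\setminus J_0$ that is not the root of a free component. One of its pivots is determined by its other coordinates and those of its predecessor, through their tie. For a root at leaf $1$, the equation $\lambda X=0$ is used instead. The class therefore has dimension at most
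$$U+(m-1)|J|-|J_0|+\kappa.\tag{5}$$

Let $b$ be the number of leaves in $J$ that are threats. For a given $X$ in the class, $MX=0$ imposes one nontrivial linear condition on each row of each leaf in $J$, except on $g_i$ for $i\in J_0$. Different rows have separate coefficients. The number of independent conditions is thus
$$m|J|+b-|J_0|.\tag{6}$$

It will be shown that (6) exceeds (5), that is,
$$|J|-1\ge U+\kappa-b.\tag{7}$$
The least leaf $i$ of a free component is not leaf $1$ and has no tie to a smaller leaf. So the highest node with main leaf $i$ is a threat. Different free components give different threats, and at most $b$ of these are leaves. Call the others **marked**. The component of a marked node contains the main leaves of both its main child and its child labeled $f_{\nu_k+1}$.

For each node $v$ of level $k\ge3$ that has a leaf in $J$, let $d_v$ be the number of its children that have a leaf in $J$. Then
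$$|J|-1=\sum_v(d_v-1).$$
A full plan contributes $n_k$ to this sum, and a full threat contributes $n_k+1$. A marked node that is not full contributes at least one. There are at least $\kappa-b$ marked nodes, so (7) follows.

Finally, $X$ matters only up to a nonzero scalar. Consider the pairs formed by row coefficients and a line spanned by some $X$ in the class, with $MX=0$. By (5)–(7), the dimension of this set is at least two less than that of the space of row coefficients. Projection does not increase dimension. ■

**Proof of Theorem 6.1:** Put $E=E_r$, and let $a_0,\beta_0$ be the unperturbed data. By Lemma A.4, the vectors $(a-a_0)/s$, with $a$ bad and $s\in\mathbb C\setminus\{0\}$, lie in a proper algebraic subset. Also, $\det M$ is not identically zero, since it is nonzero at $a_0$. Choose a rational $a_1$ outside that subset with $\det M(a_1)\ne0$. Then
$$q(s)=\det M(a_0+sa_1)$$
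has degree $E$ and $q(0)\ne0$. Moreover, $a_0+sa_1$ is not bad for any complex $s\ne0$.

Let $\sigma$ be a root of $q$. At $s=\sigma$ the kernel of $M$ meets the kernel of $\lambda$ only in zero. Hence $M$ has rank $E-1$, and $\mu_\sigma=\lambda\operatorname{adj}M$ is a nonzero row vector with $\mu_\sigma M=0$.

The tie equations are linearly independent at $s=\sigma$. Indeed, in any nonempty set of ties some leaf occurs exactly once, and its pivot coefficients cannot cancel. So $\mu_\sigma$ is nonzero on some row of a leaf. The constants of those rows may be perturbed freely. One can therefore choose a rational $\beta_1$, zero on the ties, with
$$\mu_\sigma(\beta_0+\sigma\beta_1)\ne0\qquad\text{for every root }\sigma.$$

Use $a_1$ and $\beta_1$ as the perturbation in Section A.4. By Section A.5, the optimal value for small $s$ is $p(s)/q(s)$, where
$$p(s)=\lambda\,(\operatorname{adj}M)\,(\beta_0+s\beta_1).$$
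The polynomial $p$ has degree at most $E+1$ and has no root in common with $q$.

Put $s=1/t$ for a large integer $t$. All data are affine in $s$ with fixed rational coefficients. Multiplying every constraint and objective by $Lt$, for a suitable fixed positive integer $L$, makes the data integers bounded by $L't$, with $L'$ fixed. The feasible regions are unchanged, and the optimal value becomes
$$\frac{L\,t^{E+1}p(1/t)}{t^Eq(1/t)}.$$
The denominator is a polynomial of degree $E$ that does not vanish at $t=0$. It is therefore coprime to the numerator.

Write this quotient as $\hat p(t)/\hat q(t)$, with coprime integer polynomials and $\deg\hat q=E$. Some combination of $\hat p$ and $\hat q$ with integer polynomial coefficients is a fixed nonzero integer. So $\gcd(\hat p(t),\hat q(t))$ is bounded, and the reduced denominator is at least a positive constant times $t^E$. Take $t=\lfloor\Delta/L'\rfloor$. ■

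**Proof of Corollary 6.1:** An extreme point of such a polyhedron in $\mathbb R^e$ has a common denominator at most $(\Gamma\Delta\sqrt e)^e$. If the optimal solution were a coordinate projection of it, the denominator of the optimal value would obey the same bound. For $e<E_r$ and large $\Delta$, this contradicts Theorem 6.1. ■

**Proof of Corollary 6.2:** Take the problem just constructed, and write $C^2=\{x:Ax\le b\}$. Its set $C^1$ lies in a box independent of $\Delta$. Choose an integer $H=O(\Delta)$ that exceeds, on this box, every entry of $Ax-b$ and every $2|c^kx|$.

Give level one two more variables $e_1,e_2$. Insert a new level directly above it, controlling one variable $\zeta$. Use the single region
$$x\in C^1,\quad 0\le\zeta\le1,\quad 0\le e_1\le H,\quad |2\zeta-1|\le e_2\le1,\quad Ax-b\le\big(e_1+H(1-\zeta)\big)\mathbf 1.$$
Level one maximizes $c^1x-e_2$. The new level maximizes $e_2-e_1$. Each old level $k\ge2$ maximizes $c^kx+H\zeta$.

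Since $e_1=H$ is always feasible, level one chooses $x^1$ as before and sets $e_2=|2\zeta-1|$. It is indifferent among feasible values of $e_1$. The new level can attain its upper bound $1$ with $\zeta=e_1=0$. Its optimal responses are therefore the points with $e_1=0$, $e_2=1$ and $\zeta\in\{0,1\}$. Those with $\zeta=1$ correspond exactly to the old $S^2$.

Every higher level prefers any point with $\zeta=1$ to any point with $\zeta=0$. By induction, the points with $\zeta=1$ in the feasible region of old level $k$ correspond to the old $S^k$. The optimal solution is thus unique, and the optimal value increases by the integer $H$. Its denominator is unchanged. The new data are $O(\Delta)$, so the result follows after adjusting $\gamma$. ■
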